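# A Short Proof of Boundedness for the Cheeger Cut ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu [10] proposed an alternating direction method of multipliers for computing Cheeger cuts through the graph 1-Laplacian. The main theorem of that paper states that the iterates are bounded, and so have a convergent subsequence, when the two penalty parameters satisfy a certain inequality. We give a shorter proof that does not need this inequality. Up to a bounded term, the iteration is a one-step relation with a skew-symmetric matrix. Hence a long step cannot increase the norm, while a short step ends in a fixed ball. The theorem therefore holds for all positive penalty parameters and all initial guesses.

**AMS subject classifications:** 05C85, 65K10

**Key words:** Cheeger cuts, graph 1-Laplacian, alternating direction method of multipliers, bounded iterates.

## 1. Introduction

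Many clustering tasks ask for a division of a graph into two large parts joined by few edges. The Cheeger cut is a standard model for such a division. Chang [3] showed that on a connected graph it can be found by minimizing the total variation over a non-convex set. Zhu [10] applied the alternating direction method of multipliers (ADMM) to this problem, with two penalty parameters $r_1,r_2>0$.

The convergence result for this method, [10, Theorem 4.1], states that the iterates are bounded for every initial guess if

$$
\frac{\sqrt{16\tau^2+4\tau}+4\tau}{2}<1,\qquad \tau=\frac{4r_1}{r_1/2+r_2/(4d_{\max})}, \tag{1.1}
$$

where $d_{\max}$ is the largest vertex degree. The left-hand side increases with $\tau$ and equals $1$ at $\tau=1/5$, so (1.1) means $r_2>78\,d_{\max}r_1$. The proof in [10] starts from a norm comparison given by the shrinkage formula and an identity linking three consecutive iterates. Young's inequality and a degree estimate turn these into a second-order recursive inequality, which is solved through its characteristic roots. Condition (1.1) says that the larger root is less than one.

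We know of no other proof of this theorem. General results on non-convex ADMM, such as those of Li and Pong [7] and Wang *et al.* [9], rely on a smooth term in the objective and a large penalty. Recently, Lin *et al.* [8] studied the same type of splitting with two non-smooth terms. They obtain stationarity as well as boundedness, but their assumptions include a uniformly prox-regular constraint set, a large penalty and a restricted initial guess.

In this paper, we prove Zhu's theorem for all $r_1,r_2>0$ by rewriting a single iteration and expanding one square. The proof is self-contained. It shares with [10] the observation that two of the five variables are bounded from the outset, which we reprove. The cancellation of a skew-symmetric term and the expansion of the square are familiar from convex ADMM [2, 4, 5]. Bounding an orbit by a function that cannot increase outside a ball is a standard device of stability theory; see, e.g., [6]. Our contribution is the relation (4.1), which makes these tools applicable here without convexity or a saddle point.

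Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the whole proof, and Section 5 concludes.

## 2. Review of the Cheeger cut problem

Consider an undirected, unweighted graph $G=(V,E)$ with $V=\{1,\ldots,n\}$, with $m\ge1$ edges, and with degrees $d_1,\ldots,d_n$. Orient the edges arbitrarily, and define the $m\times n$ incidence matrix $B$ by $(Bx)_e=x_i-x_j$ for the edge $e=(i,j)$. The Cheeger constant is

$$
h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\min\{\mathrm{Vol}(S),\mathrm{Vol}(V\setminus S)\}},
$$

where $\partial S$ is the set of edges leaving $S$ and $\mathrm{Vol}(S)=\sum_{i\in S}d_i$.

For $x\in\mathbb R^n$, let $\delta^+(x)$, $\delta^-(x)$ and $\delta^0(x)$ be the volumes of the vertex sets on which $x$ is positive, negative and zero. Put

$$
\pi=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^n d_i|x_i|=1,\ \ |\delta^+(x)-\delta^-(x)|\le\delta^0(x)\Big\}.
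$$

For connected $G$, Chang [3, Theorems 5.12 and 5.15] proved that

$$
h(G)=\min_{x\in\pi}\|Bx\|_1. \tag{2.1}
$$

This formula only motivates the algorithm. We use neither it nor connectedness below.

## 3. The ADMM iteration

Write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Splitting (2.1) by $y=Bx$ and $z=x$ leads to the functional

$$
\mathcal L(x,y,z;\lambda_1,\lambda_2)=\|y\|_1+\frac{r_1}{2}\|y-Bx+\lambda_1\|^2+\frac{r_2}{2}\|x-z+\lambda_2\|^2+\delta_\pi(z),
$$

where $x,z,\lambda_2\in\mathbb R^n$, $y,\lambda_1\in\mathbb R^m$, and $\delta_\pi$ is $0$ on $\pi$ and $+\infty$ elsewhere.

**Algorithm 3.1** (Zhu [10]). Starting from any $(x^0,y^0,z^0;\lambda_1^0,\lambda_2^0)$, compute for $k=0,1,2,\ldots$

$$
x^{k+1}=\operatorname{argmin}_x\mathcal L(x,y^k,z^k;\lambda_1^k,\lambda_2^k), \tag{3.1}
$$

$$
y^{k+1}=\operatorname{argmin}_y\mathcal L(x^{k+1},y,z^k;\lambda_1^k,\lambda_2^k), \tag{3.2}
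$$

$$
z^{k+1}\in\operatorname{argmin}_z\mathcal L(x^{k+1},y^{k+1},z;\lambda_1^k,\lambda_2^k), \tag{3.3}
$$

$$
\lambda_1^{k+1}=\lambda_1^k+y^{k+1}-Bx^{k+1},\qquad \lambda_2^{k+1}=\lambda_2^k+x^{k+1}-z^{k+1}. \tag{3.4}
$$

In each sub-problem, terms that do not involve the unknown are dropped. Any minimizer may be taken in (3.3). Setting the gradient to zero in (3.1) gives

$$
r_2\big(x^{k+1}-z^k+\lambda_2^k\big)=r_1B^T\big(y^k-Bx^{k+1}+\lambda_1^k\big). \tag{3.5}
$$

## 4. Convergence analysis

Fix $r_1,r_2>0$ and a sequence produced by Algorithm 3.1. For any variable $u$, write $\Delta u^k=u^{k+1}-u^k$. The first lemma is all that we need from the nonlinear steps (3.2) and (3.3).

**Lemma 4.1.** *The sequences $\{\lambda_1^k\}$ and $\{z^k\}$ are bounded.*

*Proof.* By (3.2) and (3.4), $-r_1\lambda_1^{k+1}$ is a subgradient of $\|\cdot\|_1$ at $y^{k+1}$, so its entries lie in $[-1,1]$. Since $z^{k+1}\in\pi$, we have $|z_i^{k+1}|\le1$ whenever $d_i\ge1$. If $d_i=0$, then $\pi$ does not constrain $z_i$ and the $i$-th column of $B$ vanishes, so (3.3) and (3.5) give $z_i^{k+1}=x_i^{k+1}+\lambda_{2,i}^k=z_i^k$. $\square$

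The second lemma rewrites the linear steps.

**Lemma 4.2.** *Let $s=\sqrt{r_1/r_2}$ and*

$$
w^k=\begin{pmatrix}s\,y^k\\ \lambda_2^k\end{pmatrix},\qquad J=\begin{pmatrix}0&sB\\-sB^T&0\end{pmatrix}.
$$

*There is a bounded sequence $\{g^k\}$ such that*

$$
w^{k+1}=J\,\Delta w^k+g^k,\qquad k\ge0. \tag{4.1}
$$

*Proof.* The two updates in (3.4) give

$$
y^{k+1}=Bx^{k+1}+\Delta\lambda_1^k=B\,\Delta\lambda_2^k+\big[Bz^{k+1}+\Delta\lambda_1^k\big].
$$

They also turn (3.5) into $\lambda_2^{k+1}+\Delta z^k=s^2B^T(\lambda_1^{k+1}-\Delta y^k)$, that is,

$$
\lambda_2^{k+1}=-s^2B^T\Delta y^k+\big[s^2B^T\lambda_1^{k+1}-\Delta z^k\big].
$$

Both brackets are bounded by Lemma 4.1. Multiplying the first equation by $s$ yields (4.1). $\square$

**Theorem 4.1.** *For all $r_1,r_2>0$ and every initial guess, the sequence $\{(x^k,y^k,z^k;\lambda_1^k,\lambda_2^k)\}$ produced by Algorithm 3.1 is bounded. In particular, it has a convergent subsequence.*

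*Proof.* Let $C=\sup_k\|g^k\|$. Since $J^T=-J$, we have $\langle J\Delta w^k,\Delta w^k\rangle=0$. Expanding $\|w^k\|^2=\|w^{k+1}-\Delta w^k\|^2$ and using (4.1), we obtain

$$
\|w^{k+1}\|^2-\|w^k\|^2=2\langle g^k,\Delta w^k\rangle-\|\Delta w^k\|^2\le\|\Delta w^k\|\,\big(2C-\|\Delta w^k\|\big).
$$

If $\|\Delta w^k\|\ge2C$, this gives $\|w^{k+1}\|\le\|w^k\|$. If $\|\Delta w^k\|<2C$, then (4.1) gives $\|w^{k+1}\|\le(2\|J\|+1)C$. By induction,

$$
\|w^k\|\le\max\big\{\|w^0\|,\ (2\|J\|+1)C\big\},\qquad k\ge0.
$$

Thus $y^k$ and $\lambda_2^k$ are bounded. So are $z^k$ and $\lambda_1^k$ by Lemma 4.1, and so is $x^{k+1}=z^{k+1}+\Delta\lambda_2^k$. The Bolzano–Weierstrass theorem provides a convergent subsequence. $\square$

**Remark 4.1.** Step (3.3) was used only to bound $z^k$. The theorem therefore holds for any rule that keeps $z^k$ bounded. On a graph without isolated vertices, this includes every approximate projection with values in $\pi$, such as the one proposed in [10, Section 3.2].

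**Remark 4.2.** With $g^k=0$, relation (4.1) is the Douglas–Rachford iteration for the subspaces $\mathbb R^m\times\{0\}$ and $\{(sBx,x):x\in\mathbb R^n\}$. Bauschke *et al.* [1] found the exact convergence rate of such iterations. The proof above needs no rate.

## 5. Conclusion

The iterates of Zhu's algorithm are bounded because the pair $(y,\lambda_2)$, after scaling, satisfies a skew-symmetric one-step relation with a bounded remainder. This proves [10, Theorem 4.1] in full and removes its hypothesis (1.1). In particular, the theorem now covers the choices $(r_1,r_2)=(100,100)$ and $(40,400)$ used in the experiments of [10], neither of which satisfies (1.1). As in [10], we make no claim that the whole sequence converges or that its limit points give Cheeger cuts.
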